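\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{setting}[definition]{Setting}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Deep Ritz for multi-well energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"uller and Zeinhofer proved convergence of the deep Ritz method for weakly lower semicontinuous energies. They asked for rates, and for a reason to prefer networks to classical discretisations. We address both questions for vectorial energies that need not be lower semicontinuous. The density is assumed to be semiconcave and, up to a bounded error, uniformly convex. This covers the squared distance to an arbitrary compact set of matrices. For every such density, ReLU networks of fixed depth and width $n$ reach the infimum of the energy up to $O((\log n)^{-1/5})$. So do finite elements, and as a consequence the quasiconvex envelope is computable. The logarithm is necessary: for an explicit pair of circles in $\R^{4\times2}$, neither networks of fixed depth nor finite elements of any degree beat the rate $(\log n)^{-8}$. In contrast, networks of growing depth converge at an algebraic rate if there is no forcing term and laminates are optimal, which is the case in this example. There, depth reduces the number of unknowns from exponential to polynomial in the inverse accuracy. All results concern the exactly integrated energy, and training is not analysed.
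\end{abstract}

\noindent\textbf{Keywords:} Deep ReLU networks, Variational Problems, Quasiconvexity, Microstructure

\tableofcontents

\section{Introduction}

The deep Ritz method \cite{EY} solves a variational problem by minimising its energy, together with a boundary penalty, over a class of neural networks. M\"uller and Zeinhofer \cite{MZ} showed by $\Gamma$-convergence that the method is consistent for a large class of weakly lower semicontinuous energies (see also \cite{DMZ}). Their argument rests on the emulation of finite elements. As they point out, it yields no rate and does not show that networks have any advantage. Since then, rates have been derived from regularity of the solution (cf. \cite{MZ2}, and \cite{MOPS} for exponential rates through the emulation of $hp$-elements). Energy gaps and depth separation in variational problems are studied in \cite{RW}.

Regularity is of no help for multi-well energies such as $\int\dist^2(\nabla u,K)$, which model phase transitions in solids \cite{BJ}. Minimisers may not exist, and minimising sequences develop oscillations on ever finer scales. The infimum is described by the quasiconvex envelope of the density. This envelope cannot in general be obtained by lamination \cite{Sverak}, and quasiconvexity is not a local condition \cite{Kristensen}. The known finite element estimates start from an explicit microstructure (cf. \cite{CCK,Luskin}), and the algorithms of \cite{DW,Bartels} approximate the rank-one convex envelope. Scaling laws are known for particular sets of wells (cf. \cite{HMR} and the references there). The slowest one we know of is roughly $\exp(-c|\log h|^{1/2})$ at resolution $h$, for the Tartar square \cite{Chipot,RT}. We are not aware of any rate, for any discretisation, that holds for a general compact set $K$. In this work we prove such a rate and show that depth can improve on it exponentially.

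\subsection*{Main result}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $f\in L^2(\Omega;\R^m)$. Let $W$ be a density on $\R^{m\times d}$ that satisfies \eqref{eq:W} below, for instance $W=\dist^2(\cdot,K)$ with $K$ compact. We set
\[
E(u)=\int_\Omega\big(W(\nabla u)-f\cdot u\big)\,\mathrm dx,\qquad E_*=\inf_{H^1_0(\Omega;\R^m)}E,\qquad
\mathcal L_\lambda(\theta)=E(u_\theta)+\lambda\int_{\partial\Omega}|u_\theta|^2\,\mathrm ds,
\]
where $u_\theta$ is the ReLU network with parameters $\theta$. Affine boundary values are included by translating $W$. We prove the following.
\begin{enumerate}
\item In the setting of \cite{MZ}, that is for depth $\lceil\log_2(d+1)\rceil+1$, width $n$ and penalty $n$, all $\delta_n$-quasi-minimisers with $\delta_n\le1$ satisfy
\[
|\mathcal L_n(\theta_n)-E_*|\le C(\log n)^{-1/5}+\delta_n
\]
(Theorem \ref{thm:ritz}). The same rate holds for finite elements (Theorem \ref{thm:fe}). Hence the quasiconvex envelope of $W$ can be computed to any prescribed accuracy (Corollary \ref{cor:comp}).
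\item If $f=0$ and the quasiconvex and rank-one convex envelopes of $W$ agree at $0$, then networks of depth and width $n$ reach $E_*$ up to $Cn^{-\gamma}$ for some $\gamma>0$ (Theorem \ref{thm:deep}).
\item There is an explicit problem with $d=2$ and $m=4$ to which the second statement applies and for which the error in the first is at least $c(\log n)^{-8}$. For this problem, accuracy $\eps$ requires $\exp(c\eps^{-1/8})$ unknowns for conforming finite elements on any mesh of convex cells and of any degree. A deep network needs only $C\eps^{-C}$ parameters (Theorem \ref{thm:lower} and Corollary \ref{cor:sep}).
\end{enumerate}

\section{Notation and preliminaries}

Matrices carry the Euclidean norm, and $\norm\cdot$ is the $L^2$ norm over the domain under consideration. We write $t_+=\rho(t)=\max\{t,0\}$. Mollification at scale $s$ is convolution with $s^{-k}\eta(\cdot/s)$, where $\eta$ is a fixed smooth radial probability density supported in the unit ball of the space $\R^k$ at hand.

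\subsection{Preliminaries from neural network theory}

\begin{definition}[ReLU network]
A network of depth $L$ is a tuple $\theta=(T_1,\dots,T_L)$ of affine maps with input space $\R^d$ and output space $\R^m$. Its realisation is $u_\theta=T_L\circ\rho\circ\dots\circ\rho\circ T_1$, and its width is the largest dimension of a hidden layer. The networks of depth at most $L$ and width at most $n$ form the set $\NN_{L,n}$. A network is a \emph{$\delta$-quasi-minimiser} in this set if $\mathcal L_\lambda(\theta)\le\inf_{\NN_{L,n}}\mathcal L_\lambda+\delta$.
\end{definition}

On any line, a realisation from $\NN_{L,n}$ has at most $(n+1)^{L-1}$ affine pieces, because each neuron adds at most one breakpoint to each existing piece. By \cite{ABMM}, every continuous piecewise affine function on $\R^d$ with finitely many pieces is a realisation of depth at most $L_d\coloneqq\lceil\log_2(d+1)\rceil+1$.

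The hyperplanes $x_i\in h\Z$ and $x_i-x_j\in h\Z$ cut $\R^d$ into the \emph{Kuhn mesh} $\mathcal T_h$. It is refined by $\mathcal T_{h/k}$ for every $k\in\mathbb N$. Its simplices are translates of $d!$ reference simplices, each with an edge parallel to every coordinate axis. Let $S_h$ be the space of continuous $\R^m$-valued functions that are affine on each simplex. Let $S_h^0(\Omega)$ be the subspace of those with support in $\Omega$. The nodal basis consists of the functions $\varphi_0(x/h-z)$, $z\in\Z^d$, where
\[
\varphi_0(y)=\big(1+\min\{0,y_1,\dots,y_d\}-\max\{0,y_1,\dots,y_d\}\big)_+ .
\]
Placing copies of a network for $\varphi_0$ in parallel, we see that
\begin{equation}\label{eq:emul}
\text{every }v\in S_h^0(\Omega)\text{ is realised in }\NN_{L_d,n}\text{ if }n\ge C(\Omega)h^{-d}.
\end{equation}
We also use quasi-interpolation \cite{Clement}. For $G\in H^2(\R^d;\R^m)$ there is $v\in S_h$, supported within distance $Ch$ of the support of $G$, with
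\begin{equation}\label{eq:clement}
\norm{G-v}+h\norm{\nabla(G-v)}\le Ch^2\norm{D^2G}.
\end{equation}
The same estimate holds for periodic functions.

Deep networks represent some finite element functions far more cheaply than \eqref{eq:emul} suggests. The next lemma is proved in the appendix.

\begin{lemma}[From circuits to networks]\label{lem:circuit}
Let $v\in S_h$, $b\in\mathbb N$ and $\mu>0$. Suppose that $v(hz)\in\mu\Z^m$ for $z\in\{0,\dots,2^b-1\}^d$. Suppose further that a Boolean circuit with $Z$ gates computes the signs and binary digits of $v(hz)/\mu$ from the binary digits of $z$. Then $v$ coincides on $[3h,(2^b-3)h]^d$ with a network of depth and width at most $C(d,m)(Z+b)$.
\end{lemma}

\subsection{Reminder on relaxation}

We refer to \cite{Dacorogna} for the following facts. A continuous function $V$ on $\R^{m\times d}$ is \emph{quasiconvex} if $\int_{(0,1)^d}V(F+\nabla\varphi)\ge V(F)$ for all $F$ and all Lipschitz $\Z^d$-periodic $\varphi$. It is \emph{rank-one convex} if it is convex along lines with a rank-one direction. For $V\in C^2$ the latter means $D^2V(F)[a\otimes\nu,a\otimes\nu]\ge0$ for all $F,a,\nu$. The largest quasiconvex and rank-one convex minorants of $W$ are denoted by $QW$ and $RW$, and $QW\le RW\le W$. If $W$ is continuous, bounded below and of quadratic growth, then
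\begin{equation}\label{eq:dac}
\inf_{u\in H^1_0(\Omega;\R^m)}\int_\Omega W(F+\nabla u)\,\mathrm dx=|\Omega|\,QW(F).
\end{equation}

\begin{definition}[Envelope at finite resolution]
Let $\mathcal P_N$ be the finite-dimensional space of $\Z^d$-periodic functions in $S_{1/N}$. We set
\[
Q_NV(F)=\inf_{\varphi\in\mathcal P_N}\int_{(0,1)^d}V(F+\nabla\varphi)\,\mathrm dx,
\]
and call $V$ \emph{$N$-quasiconvex} if $Q_NV=V$.
\end{definition}

\section{Convergence rates for multi-well energies}

We first prove the logarithmic rate, then the algebraic rate for deep networks, and finally we study the example that separates them.

The difficulty is that a function of nearly minimal energy may oscillate on arbitrarily many scales, and we know nothing about its structure. We therefore do not try to approximate it. Instead we iterate $Q_N$, as Kohn and Strang \cite{KS} iterate lamination, and use the iterates in two ways. Each iterate is essentially the energy of a finite element function. On the other hand, a smoothed average of the iterates is close to an $N$-quasiconvex function. We show that such a function is almost quasiconvex, so that it bounds from below the energy of \emph{every} competitor.

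\begin{setting}\label{set}
Let $d\ge2$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $f\in L^2(\Omega;\R^m)$. There is $\Lambda\ge1$ such that for every $F\in\R^{m\times d}$ some $\xi_F\in\R^{m\times d}$ satisfies
\begin{equation}\label{eq:W}
\Lambda^{-1}|B|^2-\Lambda\le W(F+B)-W(F)-\xi_F\cdot B\le\Lambda|B|^2\qquad\text{for all }B\in\R^{m\times d}.
\end{equation}
Constants $c,C>0$ depend only on $d,m,\Lambda,\Omega$ and on upper bounds for $\norm f$ and $|W(0)|+|\xi_0|$.
\end{setting}

The upper bound says that $W-\Lambda|\cdot|^2$ is concave. Taking $F=0$ gives $c|A|^2-C\le W(A)\le C(1+|A|^2)$. For $W=\dist^2(\cdot,K)$, take $\xi_F=2(F-A_F)$, where $A_F\in K$ is a nearest point to $F$. The middle term in \eqref{eq:W} then lies between $|B|^2-2|B|\operatorname{diam}K$ and $|B|^2$, so that \eqref{eq:W} holds. It also holds for $C^2$ densities whose Hessian is bounded, and uniformly positive outside a bounded set.

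\subsection{Networks of fixed depth}

\begin{theorem}[Rate for finite elements]\label{thm:fe}
In Setting \ref{set}, for every $h\in(0,1/2]$,
\[
\inf_{S_h^0(\Omega)}E\le E_*+C|\log h|^{-1/5}.
\]
\end{theorem}

The proof takes five lemmas. Throughout, $N$ is even, and
\[
W_0=W,\qquad W_{k+1}=Q_NW_k.
\]

\begin{lemma}[The iterates]\label{lem:iter}
We have $W-\Lambda\le W_{k+1}\le W_k\le W$. The function $W_k-\Lambda|\cdot|^2$ is concave, and
\[
|W_k(A)-W_k(B)|\le C(1+|A|+|B|)|A-B|.
\]
The infimum defining $W_{k+1}(F)$ is attained by some $\varphi$ with mean zero and $\norm{\nabla\varphi}^2\le2\Lambda^2$.
\end{lemma}
\begin{proof}
The choice $\varphi=0$ gives monotonicity. The affine function $A\mapsto W(F)+\xi_F\cdot(A-F)-\Lambda$ lies below $W$, and $Q_N$ preserves affine minorants. Hence $W_k(F)\ge W(F)-\Lambda$.

Concavity follows by induction, since $W_{k+1}(F)-\Lambda|F|^2$ is the infimum of the concave functions
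\[
F\mapsto\int(W_k-\Lambda|\cdot|^2)(F+\nabla\varphi)+\Lambda\norm{\nabla\varphi}^2 .
\]
A concave function of quadratic growth satisfies the stated Lipschitz bound. Finally, \eqref{eq:W} gives $\int W_k(F+\nabla\varphi)\ge W(F)+\Lambda^{-1}\norm{\nabla\varphi}^2-2\Lambda$, which yields the last claim.
\end{proof}

In the next proof, Step 2 adapts an argument of Ball, Kirchheim and Kristensen \cite{BKK}, and Step 3 is Lindeberg's replacement argument from the proof of the central limit theorem.

\begin{lemma}[A comparison function]\label{lem:comp}
Let $\eps\in(0,1)$ and $J=\lceil\eps^{-3}\rceil$. There is a smooth $N$-quasiconvex function $V$ with $|D^2V|\le C$ and
\begin{equation}\label{eq:sandwich}
W_J(A)-C\eps\le V(A)\le W(A)+C\eps(1+|A|^2)\qquad\text{for all }A.
\end{equation}
The constants do not depend on $N$.
\end{lemma}
\begin{proof}
\textbf{Step 1: averaging.} Let $\overline W=J^{-1}\sum_{k=0}^{J-1}W_k$. Then $W_J\le\overline W\le W$, the function $\overline W-\Lambda|\cdot|^2$ is concave, and
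\begin{equation}\label{eq:almost}
Q_N\overline W\ge\frac1J\sum_{k=0}^{J-1}W_{k+1}=\overline W-\frac{W_0-W_J}J\ge\overline W-\Lambda\eps^3 .
\end{equation}

\textbf{Step 2: smoothing.} Fix $F$. By concavity there is $\xi$ such that
\[
H(B)=\overline W(F)+\xi\cdot B+\Lambda|B|^2-\overline W(F+B)
\]
is convex and nonnegative. Let $B=t\,e_i\otimes e_j$. Since $N$ is even, $\mathcal P_N$ contains a sawtooth whose gradient takes the values $\pm B$ on sets of equal volume. So \eqref{eq:almost} gives $H(B)+H(-B)\le2\Lambda(t^2+\eps^3)$. By convexity, $H\le2\Lambda(t^2+\eps^3)$ on the $\ell^1$-ball of radius $t$. With $t=\sqrt{md\eps}$ we get
\[
|\overline W(F+B)-\overline W(F)-\xi\cdot B|\le C\eps\qquad\text{for }|B|\le\sqrt\eps.
\]
Let $U$ be the mollification of $\overline W$ at scale $\sqrt\eps$. Mollification preserves affine functions, and $F$ was arbitrary. Therefore
\[
|U-\overline W|\le C\eps,\qquad|D^2U|\le C,\qquad|D^4U|\le C/\eps .
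\]
Averaging \eqref{eq:almost} over translations in matrix space gives $Q_NU\ge U-\Lambda\eps^3$.

\textbf{Step 3: making the error quadratic.} Let $\varphi\in\mathcal P_N$ with $q=\norm{\nabla\varphi}^2>0$. We claim that
\begin{equation}\label{eq:quad}
\Delta\coloneqq\int_{(0,1)^d}U(F+\nabla\varphi)-U(F)\ge-C\eps q .
\end{equation}
If $q\ge\eps^2$, this follows from $\Delta\ge-\Lambda\eps^3$. Otherwise let $p=\lceil\eps^2/q\rceil$, so that $\eps^2\le pq\le2\eps^2$. Let $y_1,\dots,y_p$ be independent and uniformly distributed in $N^{-1}\Z^d/\Z^d$. Then $\sum_i\varphi(\cdot+y_i)\in\mathcal P_N$.

For $x$ in the interior of a simplex, the matrices $B_i=\nabla\varphi(x+y_i)$ are independent and identically distributed, with $\mathbb E|B_i|^2\le d!\,q$. They have mean zero, because $\mathbb E\varphi(\cdot+y_i)$ has constant nodal values. Put
\[
g_x(A)=\mathbb E\,U(A+B_1)-U(A).
\]
Taylor expansion of $D^2U$ gives $|D^2g_x|\le Cq/\eps$. The sums $\Sigma_i=B_1+\dots+B_i$ have mean zero and $\mathbb E|\Sigma_i|^2\le Cpq$. Hence
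\[
\mathbb E\,U(F+\Sigma_p)-U(F)=\sum_{i=0}^{p-1}\mathbb E\,g_x(F+\Sigma_i)\le p\,g_x(F)+Cp^2q^2/\eps .
\]
Integrate over $x\in(0,1)^d$. The left side becomes at least $-\Lambda\eps^3$, and $\int g_x(F)\,\mathrm dx=\Delta$. Thus $\Delta\ge-\Lambda\eps^3/p-Cpq^2/\eps\ge-C\eps q$, which is \eqref{eq:quad}.

Since $\int|F+\nabla\varphi|^2=|F|^2+q$, the function $V=U+C\eps|\cdot|^2$, with $C$ from \eqref{eq:quad}, has all the required properties.
\end{proof}

We now pass from the finite-dimensional test space $\mathcal P_N$ to arbitrary functions. We cut the scales into blocks that $\mathcal P_N$ can resolve, and place the cuts where the function is almost affine. Such places exist by a square function estimate of the type used by Dorronsoro \cite{Dorronsoro}. We write $u_s$ for the mollification of $u$ at scale $s$.

\begin{lemma}[Removing the fine scales]\label{lem:scales}
Let $M\ge16$ and $N\ge e^{3M}$. Let $V\in C^2$ be $N$-quasiconvex with $|D^2V|\le C$. For every compactly supported $u\in H^1(\R^d;\R^m)$ and every $s_*>0$ there is $\sigma\in[e^{-M}s_*,s_*]$ with
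\[
\sigma\norm{D^2u_\sigma}\le CM^{-1/2}\norm{\nabla u},\qquad
\int_{\R^d}\big(V(\nabla u_\sigma)-V(\nabla u)\big)\,\mathrm dx\le CM^{-1/2}\norm{\nabla u}^2 .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: one block.} Put $\vartheta=M^{-1/2}$. We show that for $G,w\in C_c^\infty(\R^d;\R^m)$ and $s>0$,
\begin{equation}\label{eq:block}
\int\big(V(\nabla G+\nabla w)-V(\nabla G)\big)\ge-C\Big(\vartheta\norm{\nabla w}^2+\frac{s^2\norm{D^2G}^2+s^{-2}\norm w^2}{\vartheta}+\frac{s^2\norm{D^2w}^2}N\Big).
\end{equation}
The remainder $\mathcal R(A,B)=V(A+B)-V(A)-DV(A)\cdot B$ satisfies $\mathcal R(A,0)=0$ and
\[
|\mathcal R(A,B)-\mathcal R(A',B)|\le C|A-A'||B|,\qquad
|\mathcal R(A,B)-\mathcal R(A,B')|\le C(|B|+|B'|)|B-B'| .
\]
Integration by parts gives $|\int DV(\nabla G)\cdot\nabla w|\le C\norm{D^2G}\norm w$. It remains to bound $\int\mathcal R(\nabla G,\nabla w)$ from below.

Partition $\R^d$ into a grid of cubes $Q$ of side $s$. Let $Y$ be the set of points within distance $\vartheta s$ of their faces. By averaging over translations of the grid, we can arrange that
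\begin{equation}\label{eq:layer}
\int_Y\big(|\nabla w|^2+(\vartheta s)^{-2}|w|^2\big)\le C\vartheta\norm{\nabla w}^2+C\vartheta^{-1}s^{-2}\norm w^2 .
\end{equation}
We make three replacements on each cube.

First, replace $\nabla G$ by its mean $A_Q$ over $Q$. By Poincar\'e's inequality, the total cost is at most $Cs\norm{D^2G}\norm{\nabla w}$.

Second, replace $w$ by $\psi_Q=\chi_Qw$. Here $\chi_Q\in C_c^\infty(Q)$ equals $1$ on $Q\setminus Y$ and $|D^j\chi_Q|\le C(\vartheta s)^{-j}$ for $j\le2$. The integrand changes only on $Y$, so the total cost is at most a multiple of \eqref{eq:layer}.

Third, regard $\psi_Q$ as periodic on $Q$. By \eqref{eq:clement} there is $\varphi_Q$ in the rescaled copy of $\mathcal P_N$ with $\norm{\nabla(\psi_Q-\varphi_Q)}\le CN^{-1}s\norm{D^2\psi_Q}$. Since also $\norm{\nabla\psi_Q}\le Cs\norm{D^2\psi_Q}$, replacing $\psi_Q$ by $\varphi_Q$ costs at most
\[
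\frac CN\sum_Qs^2\norm{D^2\psi_Q}^2\le\frac CN\big(s^2\norm{D^2w}^2+\vartheta^{-2}\norm{\nabla w}^2+\vartheta^{-4}s^{-2}\norm w^2\big).
\]
Now $\int_Q\mathcal R(A_Q,\nabla\varphi_Q)\ge0$ by $N$-quasiconvexity. Young's inequality and $N\ge\vartheta^{-3}$ give \eqref{eq:block}.

\textbf{Step 2: summation.} Let $\beta(s)^2=s^2\norm{D^2u_s}^2+s^{-2}\norm{u-u_s}^2$. The Fourier transform $\widehat\eta$ decays rapidly and $|1-\widehat\eta(\zeta)|\le C\min\{|\zeta|^2,1\}$. So Plancherel's theorem gives
\[
\int_0^\infty\beta(s)^2\,\frac{\mathrm ds}s\le C\norm{\nabla u}^2 .
\]
Averaging over $\log\sigma\in[\log s_*-M,\log s_*]$, we find $\sigma$ such that the scales $s_k=\sigma e^{-kM}$ satisfy
\[
\sum_{k\ge0}\beta(s_k)^2\le CM^{-1}\norm{\nabla u}^2.
\]
The term $k=0$ gives the first claim.

Let $w_k=u_{s_{k+1}}-u_{s_k}$. The function $s\mapsto\widehat\eta(s\zeta)$ has bounded variation on $(0,\infty)$, uniformly in $\zeta$. Therefore $\sum_k\norm{\nabla w_k}^2\le C\norm{\nabla u}^2$. Moreover,
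\[
s_k^{-1}\norm{w_k}\le\beta(s_k)+\beta(s_{k+1}),\qquad s_k\norm{D^2w_k}\le\beta(s_k)+e^M\beta(s_{k+1}).
\]
Apply \eqref{eq:block} with $G=u_{s_k}$, $w=w_k$ and $s=s_k$, and sum over $k$. As $u_{s_k}\to u$ in $H^1$, the left sides add up to $\int(V(\nabla u)-V(\nabla u_\sigma))$. The right sides add up to at least $-C(\vartheta+(\vartheta M)^{-1})\norm{\nabla u}^2$. This is the second claim.
\end{proof}

The remaining two lemmas are cut-off constructions of a standard kind.

\begin{lemma}[Inserting one level of microstructure]\label{lem:insert}
Let $k\ge0$, $\ell\in\mathbb N$, $T\in\mathcal T_h$ and $F\in\R^{m\times d}$. There is $\psi\in S_{h/(N\ell)}$, vanishing outside the interior of $T$, with
\[
\frac1{|T|}\int_TW_k(F+\nabla\psi)\le W_{k+1}(F)+\frac C\ell,\qquad\frac1{|T|}\int_T|\psi|^2\le Ch^2,\qquad|\nabla\psi|\le CN^{d/2}.
\]
\end{lemma}
\begin{proof}
Take the minimiser $\varphi$ from Lemma \ref{lem:iter} and put $\widetilde\varphi(x)=(h/\ell)\varphi(\ell x/h)$. Let $\chi$ be piecewise affine on $\mathcal T_{h/\ell}$, equal to $1$ at the nodes in the interior of $T$ and to $0$ at all other nodes. Let $\psi$ be the nodal interpolant of $\chi\widetilde\varphi$ on $\mathcal T_{h/(N\ell)}$.

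On each simplex of the latter mesh,
\[
|\psi|\le\max|\widetilde\varphi|,\qquad|\nabla\psi|\le C|\nabla\widetilde\varphi|+C(\ell/h)\max|\widetilde\varphi|.
\]
The maximum of an affine function on a simplex is comparable to its quadratic mean, and $\norm\varphi\le C\norm{\nabla\varphi}\le C$. So the mean of $|\nabla\psi|^2+(\ell/h)^2|\psi|^2$ over each cube of the grid $(h/\ell)\Z^d$ is at most $C$. This gives the last two bounds.

Choose $\xi$ with $r(B)\coloneqq W_k(F+B)-W_k(F)-\xi\cdot B\le\Lambda|B|^2$ for all $B$. On the grid cubes contained in the interior of $T$ we have $\psi=\widetilde\varphi$. There the mean of $r(\nabla\psi)$ equals $W_{k+1}(F)-W_k(F)\in[-\Lambda,0]$. The other cubes that meet $T$ have total volume at most $C|T|/\ell$. Since $\int_T\nabla\psi=0$, the first bound follows.
\end{proof}

\begin{lemma}[Clearing a boundary layer]\label{lem:bdry}
Let $M\in\mathbb N$ and let $u\in H^1(\Omega;\R^m)$ satisfy $\norm u_{H^1}^2+e^{2M}\norm u^2_{L^2(\partial\Omega)}\le C$. There is $\widetilde u\in H^1_0(\Omega;\R^m)$, vanishing within distance $e^{-2M}$ of $\partial\Omega$, with $E(\widetilde u)\le E(u)+C/M$.
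\end{lemma}
\begin{proof}
Let $r=\dist(\cdot,\partial\Omega)$. In Lipschitz charts, the fundamental theorem of calculus and the one-dimensional Hardy inequality give, for $0<t\le1$,
\[
t^{-2}\int_{\{r<t\}}|u|^2+\int_{\{r>t\}}\frac{|u|^2}{r^2}\le C\big(\norm u_{H^1}^2+t^{-1}\norm u_{L^2(\partial\Omega)}^2\big).
\]
Taking $t=e^{-2M}$, we find $j\in\{M+1,\dots,2M\}$ such that
\[
\int_{\{e^{-j}<r<e^{1-j}\}}\big(|\nabla u|^2+|u|^2/r^2\big)\le C/M .
\]
Let $\widetilde u=\chi(r)u$, where $\chi$ rises linearly from $0$ at $e^{-j}$ to $1$ at $e^{1-j}$. We have $-C\le W\le C(1+|\cdot|^2)$ and $|\{r<e^{-M}\}|\le Ce^{-M}$. So the first term of $E$ increases by at most $C/M$. By the case $t=e^{-M}$ above, the term with $f$ changes by at most $Ce^{-M}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fe}]
For small $\eps>0$ set
\[
M=\lceil\eps^{-2}\rceil,\qquad N=2\lceil e^{3M}\rceil,\qquad J=\lceil\eps^{-3}\rceil,\qquad\ell=\lceil J/\eps\rceil .
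\]
Suppose that $h_0\coloneqq h(N\ell)^J\le e^{-4M}$. This holds if $|\log h|\ge C\eps^{-5}$. Since also $E(0)\le E_*+C$, it suffices to find $v\in S_h^0(\Omega)$ with $E(v)\le E_*+C\eps$.

By coercivity and Lemma \ref{lem:bdry}, there is $u$ with $E(u)\le E_*+C\eps$ and $\norm u_{H^1}\le C$ that vanishes within distance $e^{-2M}$ of $\partial\Omega$. Extend it by zero. Take $V$ from Lemma \ref{lem:comp} and $\sigma$ from Lemma \ref{lem:scales} with $s_*=e^{-3M}$. Let $v_0\in S_{h_0}$ approximate $u_\sigma$ as in \eqref{eq:clement}. As $h_0\le\sigma$, we have
\[
\norm{\nabla(v_0-u_\sigma)}+\norm{v_0-u}\le C\eps.
\]
Both $v_0$ and $u_\sigma$ are supported in the union $\Omega'$ of the closed simplices of $\mathcal T_{h_0}$ that lie in $\Omega$, and $|\Omega\setminus\Omega'|\le Ch_0$. From \eqref{eq:sandwich} and the bound on $D^2V$ we get $|DV(A)|\le C(1+|A|)$. Using \eqref{eq:sandwich} at both ends and Lemma \ref{lem:scales} in the middle,
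\begin{equation}\label{eq:chain}
\int_\Omega W_J(\nabla v_0)\le\int_\Omega V(\nabla u_\sigma)+C\eps\le\int_\Omega V(\nabla u)+C\eps\le\int_\Omega W(\nabla u)+C\eps .
\end{equation}

Let $h_j=h_0(N\ell)^{-j}$. Given $v_j\in S_{h_j}$ with $j<J$, we obtain $v_{j+1}$ as follows. On every $T\in\mathcal T_{h_j}$ contained in $\Omega'$, add the function from Lemma \ref{lem:insert} for $F=\nabla v_j|_T$ and $k=J-j-1$. Then
\begin{equation}\label{eq:descent}
\int_{\Omega'}W_{J-j-1}(\nabla v_{j+1})\le\int_{\Omega'}W_{J-j}(\nabla v_j)+\frac C\ell,\qquad\norm{v_{j+1}-v_j}\le Ch_j .
\end{equation}
Summing over $j$ and using \eqref{eq:chain}, we see that $v_J\in S_h^0(\Omega)$ satisfies
\[
E(v_J)\le E(u)+C(\eps+J/\ell+h_0)\le E_*+C\eps.\qedhere
\]
\end{proof}

\begin{corollary}[Computing the quasiconvex envelope]\label{cor:comp}
If $W$ satisfies \eqref{eq:W}, then for all $F$ and all $N\ge2$,
\[
Q_NW(F)-C(d,m,\Lambda)(\log N)^{-1/5}\le QW(F)\le Q_NW(F).
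\]
In particular, for fixed $d,m,\Lambda$ there is an algorithm that computes $QW(F)$ to any prescribed accuracy from finitely many approximate values of $W$.
\end{corollary}
\begin{proof}
The upper bound holds because $QW$ is a quasiconvex minorant of $W$. For the lower bound, apply Theorem \ref{thm:fe} and \eqref{eq:dac} with $\Omega=(0,1)^d$, $f=0$ and $h=1/N$ to the density $B\mapsto W(F+B)-W(F)-\xi_F\cdot B$. It satisfies \eqref{eq:W} with the same $\Lambda$, and its value and slope at $0$ vanish.

By the argument of Lemma \ref{lem:iter}, $Q_NW(F)$ is a minimum over a known ball in a finite-dimensional space. Concavity of $W-\Lambda|\cdot|^2$ bounds the Lipschitz constant of the objective on this ball in terms of finitely many values of $W$. A grid search therefore approximates the minimum.
\end{proof}

We now return to the penalised objective.

\begin{theorem}[Rate for the deep Ritz method]\label{thm:ritz}
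In Setting \ref{set}, let $n,\lambda\ge2$, $L\ge L_d$ and $\delta\in[0,1]$. Every $\delta$-quasi-minimiser $\theta$ of $\mathcal L_\lambda$ in $\NN_{L,n}$ satisfies
\[
-\frac C{\log\lambda}\le E(u_\theta)-E_*\le\mathcal L_\lambda(\theta)-E_*\le\frac C{(\log n)^{1/5}}+\delta .
\]
\end{theorem}
\begin{proof}
Functions in $S_h^0(\Omega)$ incur no penalty. So the upper bound follows from \eqref{eq:emul} and Theorem \ref{thm:fe} with $h=Cn^{-1/d}$, or from the zero network if $n$ is small.

We have $\mathcal L_\lambda(\theta)\le E(0)+1$. Coercivity of $W$ and Friedrichs' inequality then give $\norm{u_\theta}_{H^1}^2+\lambda\norm{u_\theta}_{L^2(\partial\Omega)}^2\le C$. This settles the lower bound for $\lambda<e^2$. Otherwise, Lemma \ref{lem:bdry} with $M=\lfloor\frac12\log\lambda\rfloor$ gives $E_*\le E(u_\theta)+C/\log\lambda$.
\end{proof}

\subsection{Networks of growing depth}

The function $v_J$ above has a very large number of pieces, but it is generated by a simple recursion. A deep network can carry out this recursion instead of storing its result. If laminates are optimal, then $N$ can be chosen polynomial in $1/\eps$, and so can the size of the network.

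\begin{theorem}[Algebraic rate]\label{thm:deep}
In Setting \ref{set}, let $f=0$ and $QW(0)=RW(0)$. There is $\gamma=\gamma(d,m)>0$ such that, for every $n\ge2$, some $\theta\in\NN_{n,n}$ satisfies
\[
u_\theta=0\ \text{ on }\partial\Omega,\qquad E(u_\theta)\le E_*+Cn^{-\gamma}.
\]
Hence every $\delta$-quasi-minimiser in $\NN_{n,n}$ satisfies $\mathcal L_\lambda(\theta)\le E_*+Cn^{-\gamma}+\delta$, for every penalty $\lambda$.
\end{theorem}
\begin{proof}
For small $\eps$ let $N=2\lceil\eps^{-2}\rceil$, $J=\lceil\eps^{-3}\rceil$ and $\ell=\lceil J/\eps\rceil$. We construct a network of size polynomial in $1/\eps$ with error $C\eps$. The degree of the polynomial will depend only on $d$ and $m$.

\textbf{Step 1: the value of $W_J(0)$.} Let $V$ be as in Lemma \ref{lem:comp}. Taking the second variation in the definition of $N$-quasiconvexity gives
\[
\int_{(0,1)^d}D^2V(F)[\nabla\varphi,\nabla\varphi]\ge0\qquad\text{for }\varphi\in\mathcal P_N.
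\]
Given unit vectors $a$ and $\nu$, choose $z\in\Z^d$ with $0<|z|\le C/\eps$ and $|z/|z|-\nu|\le\eps$. By \eqref{eq:clement}, the wave $a\sin(2\pi z\cdot x)/(2\pi|z|)$ is within $C\eps$ of $\mathcal P_N$ in $H^1$. Hence $D^2V(F)[a\otimes\nu,a\otimes\nu]\ge-C\eps$, and $V'=V+C\eps|\cdot|^2$ is rank-one convex.

By \eqref{eq:sandwich} and coercivity, $V'\le(1+C\eps)W+C\eps$. Therefore $V'\le(1+C\eps)RW+C\eps$. Using \eqref{eq:sandwich} and \eqref{eq:dac} we conclude that
\[
W_J(0)\le RW(0)+C\eps=E_*/|\Omega|+C\eps .
\]

\textbf{Step 2: a finite table.} Let $R=CJN^{d/2}$ with $C$ large, and let $\tau=1/\lceil JR/\eps\rceil$. Consider all $k<J$, all reference simplices $T\in\mathcal T_1$ and all $F\in\tau\Z^{m\times d}$ with $|F|\le R$. For each such triple, round the nodal values of the function $\psi$ from Lemma \ref{lem:insert} to multiples of $\tau/(N\ell)$, and record them in a table. The table has polynomial size. The rounded functions still vanish on $\partial T$, and their gradients take values in $\tau\Z^{m\times d}$. By Lemma \ref{lem:iter}, rounding changes the first bound of Lemma \ref{lem:insert} by at most $CR\tau$.

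Let $h_0=1/\lceil1/\eps\rceil$, and add to the table the list of simplices of $\mathcal T_{h_0}$ that lie in $\Omega$. Start from $v_0=0$ and run the recursion \eqref{eq:descent} with rescaled copies of the tabulated functions. All gradients remain in $\tau\Z^{m\times d}$ and are bounded by $R$, so the table always suffices. The result $v_J\in S^0_{h_J}(\Omega)$ satisfies
\[
E(v_J)\le|\Omega|W_J(0)+C(h_0+J/\ell+JR\tau)\le E_*+C\eps .
\]

\textbf{Step 3: evaluation.} The nodal values of $v_J$ are integer multiples of $\tau h_J$. These integers and the indices of the relevant nodes have $O(J\log(N\ell))$ binary digits. To evaluate $v_J$ at a node $x$, choose nested simplices $T_j\in\mathcal T_{h_j}$ that contain $x$. The affine function $v_{j+1}|_{T_{j+1}}$ is obtained from $v_j|_{T_j}$ by $d+1$ table look-ups and exact rational arithmetic.

This algorithm runs in polynomial time. With the table hard-wired, it is therefore computed by a Boolean circuit of polynomial size \cite[Chapter 6]{AB}. After a translation of $\Omega$, Lemma \ref{lem:circuit} gives a network of polynomial depth and width that equals $v_J$ on $\overline\Omega$.
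\end{proof}

\subsection{Two circles: an example with logarithmic convergence}

Let $\Omega=(0,1)^2$, $f=0$ and $m=4$. We identify $\R^4$ with $\mathbb C^2$, so that gradients of $u=(u',u'')$ are complex $2\times2$ arrays. Define
\begin{gather*}
K=\big\{\diag((1-i)z,z):|z|=1\big\}\cup\big\{\diag(z,(1-i)z):|z|=1\big\},\\
W(A)=\dist^2\big(\diag(1,1)+A,K\big).
\end{gather*}
We abbreviate $\diag(a,b)$ by $(a,b)$. Changing only $a$ or only $b$ is a rank-one change in $\R^{4\times2}$. This is the setting of bi-convexity \cite{AH}, and $K$ may be viewed as a continuous analogue of the Tartar square \cite{Tartar}.

\begin{theorem}[Lower bound]\label{thm:lower}
For this problem, $QW(0)=RW(0)=0$ and $E_*=0$. Let $N\ge2$ and let $u\in H^1(\Omega;\R^4)$ be continuous. Suppose that on almost every horizontal and vertical line, $u$ consists of at most $N$ polynomial pieces of degree at most $N$. Then
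\[
E(u)+\norm u_{L^2(\partial\Omega)}\ge c(\log N)^{-8}.
\]
\end{theorem}

We will track the quantity $P(a,b)=a\overline b$, which is real-affine in each variable. It equals $1$ at $(1,1)$ and $1\pm i$ on $K$. The next lemma says that $\im P$ can change sign across a lamination only by a small amount, unless a price is paid.

\begin{lemma}\label{lem:cross}
There is a function $\Psi\ge0$ on $\mathbb C^2$ that is convex in each variable, vanishes on $K$ and satisfies
\begin{equation}\label{eq:lip}
|\Psi(X)-\Psi(Y)|\le C(1+|X|+|Y|)|X-Y|.
\end{equation}
Moreover, if $X,Y\in\mathbb C^2$ agree in one of the two variables and $0<t\le1$, then
\begin{equation}\label{eq:cross}
\omega\coloneqq\frac{|\im P(X)|+|\im P(Y)|}2-\Big|\im P\Big(\frac{X+Y}2\Big)\Big|\le t+\frac8{t^2}\big(\Psi(X)+\Psi(Y)\big).
\end{equation}
\end{lemma}
\begin{proof}
Set
\[
\Gamma(a,b)=\max_{|\zeta|=1}\big(\re(a\overline\zeta)-1\big)_+\big(\im(\zeta\overline b)\big)_+,\qquad
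\Psi(a,b)=\Gamma(a,b)+\Gamma(b,a)+|\re P(a,b)-1| .
\]
Convexity in each variable and \eqref{eq:lip} are clear. On the second circle $|a|=1$, so $\Gamma=0$. On the first circle, with $\zeta=ze^{i\phi}$, the two factors are $(\cos\phi-\sin\phi-1)_+$ and $(\sin\phi)_+$. Their product vanishes. As $K$ is symmetric in $a$ and $b$, we get $\Psi=0$ on $K$.

For \eqref{eq:cross} we may assume by symmetry that $X=(a,b)$ and $Y=(a',b)$, and that $\omega>t$. Then $\im P(X)$ and $\im P(Y)$ have opposite signs, and $\omega$ is the smaller of their absolute values. We may assume $\im P(X)\ge\omega$ and $\im P(Y)\le-\omega$. The choices $\zeta=a/|a|$ and $\zeta=b/|b|$ give
\[
\Gamma(a,b)\ge(1-1/|a|)_+\,\omega,\qquad\Gamma(b,a')\ge(1-1/|b|)_+\,\omega .
\]
With $S=\Psi(X)+\Psi(Y)$ it follows that
\[
1-\frac1{|P(X)|}\le\Big(1-\frac1{|a|}\Big)_++\Big(1-\frac1{|b|}\Big)_+\le\frac S\omega .
\]
If $\omega\ge2$, then $|P(X)|\ge2$, and so $\omega\le2S$. If $\omega<2$ and $S\ge t^2/4$, then \eqref{eq:cross} is immediate. If $S<t^2/4$, then $|P(X)|^2\ge(1-t^2/4)^2+t^2\ge1+t^2/2$. The left side above is then at least $t^2/8$, so $\omega\le8S/t^2$.
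\end{proof}

Steps 3 and 4 below compare difference quotients on successive dyadic scales. Arguments that move through the scales one at a time also underlie \cite{SM,RT}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: laminates.} For $s>0$ we have
\[
z=\frac s{1+s}(1-i)z+\frac1{1+s}(1+is)z .
\]
Let $z_j=(1+is)^j$. Apply this splitting to $(z_j,z_j)$, first in $a$, and then in $b$ to the second of the two resulting matrices. This splits off $((1-i)z_j,z_j)$ and $(z_{j+1},(1-i)z_j)$. It leaves $(z_{j+1},z_{j+1})$ with relative weight $(1+s)^{-2}$.

Repeat this $\lceil s^{-3/2}\rceil$ times, starting from $(1,1)$. Throughout, $|z_j|=1+O(\sqrt s)$, so all matrices that are split off are within $O(\sqrt s)$ of $K$. The remaining matrix is bounded, and its weight tends to $0$ as $s\to0$. Rank-one convexity gives $RW(0)\le0$. Since $W\ge0$, the first claim follows from \eqref{eq:dac}.

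\textbf{Step 2: reduction to zero boundary values.} Suppose that $E(u)+\norm u_{L^2(\partial\Omega)}\le t\le1/2$ with $t>0$. Let $\chi=\min\{1,\dist(\cdot,\partial\Omega)/t\}$. We have $|\nabla u|^2\le C(1+W(\nabla u))$. Integration along normals then gives
\[
\int_{\{\chi<1\}}|u|^2\le Ct\norm u_{L^2(\partial\Omega)}^2+Ct^2\int_{\{\chi<1\}}|\nabla u|^2\le Ct^3 .
\]
Hence $E(\chi u)\le Ct$. The function $\chi u$ satisfies the hypothesis with $N+2$ in place of $N$. So we may assume that $u=0$ on $\partial\Omega$ and that $e\coloneqq E(u)^{1/2}\le1$. We extend $u$ periodically and take all integrals over one period.

\textbf{Step 3: difference quotients.} As $K$ is diagonal, $\norm{\partial_2u'},\norm{\partial_1u''}\le e$. Let $a=1+\partial_1u'$ and $b=1+\partial_2u''$, so that $\norm{\dist((a,b),K)}\le e$. Define
\[
a_s=1+\frac{u'(\cdot+se_1)-u'}s,\qquad b_s=1+\frac{u''(\cdot+se_2)-u''}s .
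\]
These are averages of $a$ and $b$ over segments, so they are bounded in $L^2$.

Truncate the real and imaginary parts of $a$ to $[-2,2]$. This changes $a$ by at most $e$ in $L^2$. The truncated function has variation at most $CN^2$ on almost every horizontal line. Therefore $\norm{a_s-a}\le2e+CN\sqrt s$, and the same holds for $b$. Fix an integer $k\ge4\log_2N$ and let $X_0=(a_{2^{-k}},b_{2^{-k}})$. Then $\norm{\dist(X_0,K)}\le Ce_0$, where $e_0=e+2^{-k/4}$. Consequently
\begin{equation}\label{eq:start}
\int\Psi(X_0)\le Ce_0,\qquad\int|\im P(X_0)|\ge1-Ce_0 .
\end{equation}

Define $X_1,\dots,X_{2k}$ by doubling the step alternately in $a$ and in $b$:
\[
(a_s,b_s)\to(a_{2s},b_s)\to(a_{2s},b_{2s}).
\]
By periodicity, $X_{2k}=(1,1)$. We have $a_{2s}=\frac12(a_s+a_s(\cdot+se_1))$, and similarly for $b$. So $X_{j+1}=\frac12(X_j+Y_j)$, where $Y_j$ arises from $X_j$ by translating one of its two components. The other component is almost invariant under this translation:
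\[
\norm{b_s(\cdot+se_1)-b_s}\le2\norm{\partial_1u''}\le2e,\qquad\norm{a_{2s}(\cdot+se_2)-a_{2s}}\le\norm{\partial_2u'}\le e .
\]
Thus $Y_j$ is within $2e$ in $L^2$ of a translate of $X_j$. Both $g=\Psi$ and $g=|\im P|$ satisfy \eqref{eq:lip}, and hence
\begin{equation}\label{eq:transl}
\Big|\int g(Y_j)-\int g(X_j)\Big|\le Ce .
\end{equation}

\textbf{Step 4: counting the scales.} Convexity of $\Psi$ in each variable and \eqref{eq:transl} give $\int\Psi(X_{j+1})\le\int\Psi(X_j)+Ce$. By \eqref{eq:start}, all the integrals $\int\Psi(X_j)$ and $\int\Psi(Y_j)$ are at most $C(ke+e_0)$. Now \eqref{eq:cross} and \eqref{eq:transl} yield
\[
\int|\im P(X_j)|-\int|\im P(X_{j+1})|\le t+Ct^{-2}(ke+e_0)\qquad\text{for }0<t\le1 .
\]
Sum over the $2k$ steps with $t=1/(4k)$, and use \eqref{eq:start} and $\im P(X_{2k})=0$. We obtain
\[
\tfrac12\le Ck^3\big(ke+2^{-k/4}\big).
\]
Take $k=\max\{\lceil4\log_2N\rceil,k_0\}$, with an absolute constant $k_0$ so large that the last term can be absorbed. Then $e\ge ck^{-4}$, which is the claim.
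\end{proof}

\begin{corollary}[Exponential gain from depth]\label{cor:sep}
For the two circles problem and all $n\ge2$, the following hold.
\begin{enumerate}
\item Let $u$ be continuous, zero on $\partial\Omega$, and polynomial of degree at most $n$ on each of at most $n$ convex cells covering $\Omega$. Then $E(u)\ge c(\log n)^{-8}$.
\item For every fixed depth $L\ge L_2$,
\[
c_L(\log n)^{-8}\le\inf_{\NN_{L,n}}\mathcal L_n\le C(\log n)^{-1/5}.
\]
\item For growing depth,
\[
c(n\log n)^{-16}\le\inf_{\NN_{n,n}}\mathcal L_n\le Cn^{-\gamma}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
A line meets a convex cell in an interval, so the first claim follows from Theorem \ref{thm:lower}. For $\theta\in\NN_{L,n}$, the same theorem applies with $N=(n+1)^L$. It shows that $E(u_\theta)$ or $\norm{u_\theta}_{L^2(\partial\Omega)}$ is at least $t\coloneqq c(L\log n)^{-8}$. Hence $\mathcal L_n(\theta)\ge\min\{t,nt^2\}$, which gives both lower bounds. The upper bounds are Theorems \ref{thm:ritz} and \ref{thm:deep}.
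\end{proof}

\section{Conclusions and further research}

For the densities in Setting \ref{set}, the deep Ritz method converges in energy at a rate that needs no information about the microstructure. At fixed depth this rate is logarithmic, as it is for finite elements, and in general only the power of the logarithm can be improved. For the two circles problem, depth turns the logarithmic rate into an algebraic one. This is an advantage over finite elements that occurs already in two space dimensions. The results have the following limitations.
\begin{enumerate}
\item They concern quasi-minimisers of the exactly integrated objective. We do not show that training finds them, and we do not analyse quadrature.
\item They estimate the energy, and they need the quadratic structure \eqref{eq:W}.
\item The exponents $1/5$ and $8$ do not match. The algebraic rate is proved only for $f=0$ and $QW(0)=RW(0)$, and we have not optimised $\gamma$.
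\end{enumerate}

The following questions seem natural.
\begin{enumerate}
\item What is the optimal power of the logarithm in Theorem \ref{thm:fe}?
\item Does the rate extend to densities of $p$-growth, or to densities that blow up as $\det\nabla u\to0$?
\item Does logarithmic convergence occur for frame-indifferent wells in two or three dimensions?
\item For which densities with $QW(0)<RW(0)$ do deep networks still converge algebraically?
\end{enumerate}

\appendix
\section*{Appendix}

The following proof combines digit extraction with the folding construction of \cite{Telgarsky}.

\begin{proof}[Proof of Lemma \ref{lem:circuit}]
Let $y=x/h\in[3,2^b-3]^d$. Split the nodes into the $3^d$ classes $\nu+3\Z^d$ with $\nu\in\{0,1,2\}^d$. It suffices to realise the part of the nodal expansion of $v$ that belongs to one class. Call $y$ \emph{good} if $|y-z|_\infty\le1$ for some $z=\nu+3q$ in this class. Such a $z$ is unique, and only its basis function can contribute at $y$. At the other points, no basis function of the class contributes.

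For good $y$, the number $t=(y_i-\nu_i+1)/3$ lies in $[q_i,q_i+2/3]$. The function $H(s)=\rho(3s+1)-\rho(3s)$ equals $1$ for $s\ge0$ and $0$ for $s\le-1/3$. For $j=b-1,\dots,0$, compute $c=H(t-2^j)$ and replace $t$ by $t-2^jc$. This yields the binary digits of $q_i$ exactly. From these we obtain $y-z$ by an affine map, and the digits of $z$ with $O(b)$ Boolean gates.

On Boolean inputs, negation is $1-c$ and conjunction is $\rho(c+c'-1)$. So the given circuit can be simulated exactly. For each component of $v$ we obtain bits $c_j^\pm$ such that this component of $v(hz)$ equals $\mu\sum_j2^j(c_j^+-c_j^-)$. At points that are not good, these subnetworks return values that we do not control.

To discard those values, compute $\omega_i=1-\dist(y_i-\nu_i,3\Z)$. The distance is obtained exactly by applying the folds $s\mapsto3\cdot2^{j-1}-|s-3\cdot2^{j-1}|$ for $j=b,\dots,0$ to $s=y_i-\nu_i$. For each bit $c$ form
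\[
\rho\big(\min\{c,\ \varphi_0(y-z),\ \omega_1,\dots,\omega_d\}\big),
\]
using the computed values of $c$ and $y-z$. If $y$ is good, then $0\le\varphi_0(y-z)\le\omega_i\le1$, and this expression equals $c\,\varphi_0(y-z)$. Otherwise some $\omega_i$ is negative, and the expression vanishes. The linear combination of these terms with coefficients $\pm\mu2^j$ is the desired part of $v$.

Minima, maxima and absolute values are computed exactly by ReLU units, and intermediate values are passed on through $s=\rho(s)-\rho(-s)$. The depth and the width are therefore $O(Z+b)$.
\end{proof}

\end{document}
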